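# ON THE NUMBER OF CUTS MADE BY THE SUPPORTING HYPERPLANE METHOD ON A POLYTOPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of Kaplan and Veinott may cut along any hyperplane that supports the feasible set at the current boundary point. On a polytope with $m$ facets it makes at most $m$ cuts if it always cuts along a facet. Other choices can cost exponentially many cuts, even when the linear programs have unique solutions. Take any polytope in $R^n$, $n\ge4$, with a simple vertex, any interior point, and any $0<\mu\le1/n$. We construct an objective and a starting simplex for which every run that gives each active constraint weight at least $\mu$ makes at least $2^{\lfloor n/2\rfloor}-1$ cuts. The construction gives the same bound on the smooth $\ell_p$ ball for $p\ge Cn^4\ln n$ and all interior points near the centre. Over all starting data and all choices of cuts, the largest number of cuts is $\Theta(2^n)$ on a simplex, and $\Theta(m^{\lfloor n/2\rfloor})$ for $m$ facets in fixed dimension $n\ge4$.

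---

We ask how many steps it can take to maximize a linear function $f$ on a convex body $X\subset R^n$ by the method of Kaplan $^{(1)}$, which was also given by Veinott $^{(2)}$. The method converges whichever supporting hyperplanes are chosen. We show that this choice can change the number of steps from linear to exponential, already when $X$ is a simplex or a cube.

Recall the process. An interior point $x^*$ of $X$ and a polytope $\Omega_0\supset X$ are given. At step $k$ one finds a maximizer $y^k$ of $f$ on $\Omega_k$ and stops if $y^k\in X$. Otherwise the segment $[x^*,y^k]$ meets the boundary of $X$ at a point $x^k$. A half-space supporting $X$ at $x^k$, called a *cut*, is intersected with $\Omega_k$ to give $\Omega_{k+1}$. The optimal value $f^*$ lies between $f(x^k)$ and $f(y^k)$.

When $X$ is a polytope with $m$ facets, we put the origin at $x^*$ and write

$$X=\{x:(v_i,x)\le1,\ i=1,\dots,m\},\qquad \gamma(x)=\max_i\,(v_i,x).$$

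The concave function used in $^{(1)}$ is $1-\gamma$. Let $J(y)=\{i:(v_i,y)=\gamma(y)\}$. Then $x^k=y^k/\gamma(y^k)$, and the possible cuts are

$$(a,x)\le1,\qquad a=\sum_{i\in J(y^k)}\lambda_iv_i,\quad\lambda_i\ge0,\quad\sum\lambda_i=1.\tag{1}$$

We distinguish three ways of choosing among them.

1) A *facet cut* has $a=v_i$ for one $i$. This is the gradient of an active constraint, which is offered in $^{(1)}$ as one possible choice.

2) A cut is *$\mu$-interior* if it can be written with $\lambda_i\ge\mu$ for all $i\in J(y^k)$. On a simple polytope, the average of the active constraints is $1/n$-interior. Any rule that assigns fixed positive weights to each active set is $\mu$-interior for some $\mu>0$.

3) The *deepest cut* is the cut (1) whose hyperplane is farthest from $y^k$. The distance is $(\gamma(y^k)-1)/\|a\|_2$, so this cut has the shortest vector $a$.

We begin with the standard argument for finite termination.

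**Lemma 1.** *On a polytope, the number of cuts is at most the number of nonempty proper faces. If only facet cuts are used, it is at most $m$.*

*Proof.* Let $F_k$ be the face that has $x^k$ in its relative interior. The cut $(a,x)\le1$ made at step $k$ is tight on all of $F_k$. If $x^j\in F_k$ for some $j>k$, then $(a,y^j)=\gamma(y^j)>1$, which is impossible. So the faces $F_k$ are distinct. Also, $y^k$ violates its own cut and satisfies the earlier ones, so no cut is repeated. ∎

The next lemma identifies the solutions of our linear programs. Let $B\ge1$ and $K=9B$. We say that an inequality in $w\in R^n$ *pins* the coordinate $w_i$ at a point $\bar w$ if it has the form $\sum_l\beta_l(w_l-\bar w_l)\ge0$, where

$$\beta_i>0,\qquad|\beta_l|\le B\beta_i\quad(l<i),\qquad|\beta_l|\le\tfrac18K^{-n}\beta_i\quad(l>i).$$

**Lemma 2.** *Suppose that $\bar w$ satisfies a system of linear inequalities and that each coordinate is pinned at $\bar w$ by one of them. Then $\bar w$ is the unique minimizer of $\sum K^{-i}w_i$ subject to the system.*

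*Proof.* Let $w$ be feasible, and put $d=w-\bar w$ and $d_i^-=\max(0,-d_i)$. Then

$$d_i^-\le B\sum_{l<i}|d_l|+\tfrac18K^{-n}\sum_{l>i}|d_l|.$$

Multiply by $K^{-i}$ and sum over $i$. The coefficient of $|d_l|$ on the right is at most $BK^{-l}/(K-1)+K^{-n}/8\le K^{-l}/4$. Since $d_i=|d_i|-2d_i^-$, we obtain $\sum K^{-i}d_i\ge\frac12\sum K^{-i}|d_i|$. ∎

We turn to the main construction. Let $n\ge4$ and $0<\mu\le1/n$, and put

$$r=\lfloor n/2\rfloor-1,\qquad N=2^{r+1}-1,\qquad M=2/\mu,\qquad W=M^2/\mu .$$

Suppose that $X$ has a *simple* vertex, that is, one lying on exactly $n$ facets. Number these facets $1,\dots,n$, and introduce affine coordinates $w$ by

$$(v_i,x)=1+\delta-\delta w_i,\qquad i=1,\dots,n.\tag{2}$$

As $\delta\to0$, the box $w\in[0,W]^n$ shrinks to the vertex. Fix $0<\delta\le1/W$ so that $(v_i,x)\le1$ on this box for all $i>n$. On $X$ we have $1\le w_i\le R$ for some $R\ge W$. Put

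$$B=nMR,\qquad K=9B,\qquad\nu=\tfrac18\mu K^{-n},\qquad c_i=K^{-i}\Big/\sum_{l=1}^nK^{-l}.$$

The objective is

$$f(x)=\sum_{i=1}^nc_i(v_i,x)=1+\delta\Big(1-\sum_{i=1}^n c_iw_i\Big).\tag{3}$$

It has $f(0)=0$ and $f^*=1$.

Denote the last $2r$ coordinates of $w$, in order, by $u_1,b_1,\dots,u_r,b_r$, and put $s_j=b_j-Mu_j$. Consider the $n$ inequalities

$$\begin{gathered}w_1\ge0,\qquad w_i\ge1\quad(2\le i\le n-2r),\\ u_j+Bw_1\ge M(s_1+\dots+s_{j-1}),\qquad s_j+Bw_1\ge0\quad(1\le j\le r).\end{gathered}\tag{4}$$

They hold on $X$, since there $w_1\ge1$, $u_j\ge1$ and $-MR\le s_j\le R$. Their matrix is triangular with unit diagonal, and its entries are at most $B$ in absolute value. Thus each of them pins its last variable wherever it is tight.

The inequalities (4) define a simplicial cone, on which, by Lemma 2, $f$ attains its maximum only at the apex. Adding the inequality $f\ge\min_Xf$ therefore gives a simplex $\Omega_0\supset X$.

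Let $\Pi$ be the set of points with $w_1=0$, $w_2=1$ and all coordinates in $\{0\}\cup[\frac12,W]$. It is disjoint from $X$. Since $c_1\ge1-1/K$, we have on $\Pi$

$$\frac1{2K}\le c_2\le\sum c_iw_i\le\frac WK\le\frac12.\tag{5}$$

In particular $f>1$ on $\Pi$. Call an inequality *admissible at* $\bar w\in\Pi$ if it can be written as $\sum\beta_iw_i\ge1$ with

$$\mu\le\beta_i\le1\ \text{ when }\bar w_i=0,\qquad0\le\beta_i\le\nu\ \text{ when }\bar w_i\ne0.$$

**Lemma 3.** *Start from this simplex $\Omega_0$, and repeatedly maximize (3) and add one inequality. Suppose that whenever the maximizer lies in $\Pi$, the added inequality is admissible at it. Then the first $N$ linear programs have unique solutions, and these lie in $\Pi$.*

*Proof.* There are $N$ binary words of length at most $r$, including the empty word. Order them so that the words beginning with $\sigma0$ precede $\sigma$ and the words beginning with $\sigma1$ follow it. Label the first $N$ steps by the words in this order.

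Let $\sigma$ have length $q$. A point has *type* $\sigma$ if $w_1=0$, $w_i=1$ for $2\le i\le n-2r$, and, for $1\le j\le r$,

$$(u_j,b_j)=\begin{cases}(0,\,0),&j\le q,\ \sigma_j=0,\\(\xi_j,\,M\xi_j),&j\le q,\ \sigma_j=1,\\(0,\,\xi_{q+1}),&j=q+1,\\(M\xi_{q+1},\,M^2\xi_{q+1}),&j>q+1,\end{cases}$$

with all parameters $\xi_j$ in $[\frac12,1/\mu]$. The *free coordinates* of the type are the $u_j$ with $\sigma_j=1$ and, if $q<r$, also $b_{q+1}$.

A point of type $\sigma$ lies in $\Pi\cap\Omega_0$. Every inequality (4) whose last variable is not free is tight at it. Its set of zero coordinates depends only on $\sigma$.

We show by induction that the solution at step $\sigma$ is unique and has type $\sigma$. Associate an earlier word $\tau$ with each free coordinate as follows. For $u_j$ take $\tau=\sigma_1\dots\sigma_{j-1}$. For $b_{q+1}$ take the word $\tau=\sigma01\dots1$ of length $r$. In both cases the free coordinate is the last zero coordinate of type $\tau$, and the other zero coordinates of type $\tau$ vanish in type $\sigma$ as well.

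On points of type $\sigma$, the left side of the inequality added at step $\tau$ therefore equals $\beta^{(j)}\xi_j+e_j(\xi)$. Here $\xi_j$ is the value of the free coordinate, $\mu\le\beta^{(j)}\le1$, and $e_j$ is affine with $0\le e_j\le n\nu W\le\frac12$. The map

$$\xi_j\mapsto\big(1-e_j(\xi)\big)/\beta^{(j)}$$

sends the box of parameters into itself, so it has a fixed point by Brouwer's theorem. This gives a point $\bar w$ of type $\sigma$ at which all the associated inequalities are tight. (For the first word, $0\dots0$, there are no parameters.) Each associated inequality pins its free coordinate, since $1\le B\mu$ and $\nu=\mu K^{-n}/8$. The other coordinates are pinned by (4).

It remains to check that $\bar w$ satisfies the inequality added at every earlier step $\tau$ that is not an associated word. An earlier word that is a prefix of $\sigma$ is associated, so there are two cases.

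- Neither word is a prefix of the other. At the first position $j$ where they differ, $\tau_j=0$ and $\sigma_j=1$. Then $b_j$ vanishes in type $\tau$ and is at least $M/2$ at $\bar w$.
- The word $\tau$ begins with $\sigma0$. Since it is not associated, there is $j$ with $q+1<j\le r$ such that either $\tau_j=0$ or $\tau$ has length $j-1$. Then $u_j$ vanishes in type $\tau$ and is at least $M/2$ at $\bar w$.

In either case one term of $\sum\beta_i\bar w_i$ is at least $\mu M/2=1$, and the others are nonnegative. So $\bar w$ is feasible, and by Lemma 2 it is the unique solution. ∎

**Theorem 1.** *Let $X\subset R^n$, $n\ge4$, be a polytope with a simple vertex, let $x^*$ be any interior point, and let $0<\mu\le1/n$. There are a linear function $f$ and a simplex $\Omega_0\supset X$ such that every run with $\mu$-interior cuts makes at least $N=2^{\lfloor n/2\rfloor}-1$ cuts. The first $N$ linear programs have unique solutions.*

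*For $X=[-1,1]^n$, $x^*=0$ and $\mu=1/n$, one can have in addition $f^*=1$ and*

$$f(x^k)\le1-\frac1{3456\,n^8},\qquad f(y^k)\ge1+\frac1{8n^3}\qquad(0\le k<N).$$

*Proof.* Take $f$ and $\Omega_0$ as constructed above. At a point $y\in\Pi$ we have $\gamma(y)=1+\delta$ and $J(y)=\{i\le n:w_i=0\}$. By (2), the cut (1) reads $\sum_{i\in J(y)}\lambda_iw_i\ge1$. A $\mu$-interior cut is thus admissible, and Lemma 3 applies.

From (3) and (5) we get

$$f(y^k)\ge1+\frac\delta2,\qquad f(x^k)=\frac{f(y^k)}{1+\delta}\le1-\frac\delta{4K}.$$

For the cube, use the vertex $(1,\dots,1)$ and take $\delta=1/W=1/(4n^3)$ and $R=3W$. Then $K=216n^5$. ∎

On the same cube, with the same $f$ and $\Omega_0$, facet cuts give the exact solution after at most $2n$ cuts.

**Remark.** It is noted in $^{(1)}$ that the iterates do not depend on how $X$ is described. For a nonsmooth set this presupposes a choice of cuts that does not depend on the description either. Consider any deterministic rule that uses only $X$, $x^*$ and $y^k$ and commutes with isometries. On the centred cube, exchanging two largest coordinates of a point $y^k\in\Pi$ preserves these data, so the rule must take the average of the active constraints. By Theorem 1, every such rule needs exponentially many cuts on the cube in the worst case.

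The runs in Theorem 1 depend on exact ties between constraints. The same lower bound holds on a smooth body, where there is no choice of cut and the interior point may be perturbed.

**Theorem 2.** *There is an absolute constant $C$ with the following property. For each $n\ge4$ there are a linear function $f$, with positive coefficients of sum $1$, and a simplex $\Omega_0\supset[-1,1]^n$ such that, whenever*

$$Cn^4\ln n\le p<\infty,\qquad\|x^*\|_\infty\le n^3/p,$$

*the method makes at least $N=2^{\lfloor n/2\rfloor}-1$ cuts on $X_p=\{x:\|x\|_p\le1\}$. For $k<N$ the point $y^k$ is uniquely determined, and $f(y^k)-\max_{X_p}f\ge1/(512n^3)$.*

*Proof.* Use the construction for the centred cube with $\mu=1/(4n)$, $\delta=1/W=1/(256n^3)$ and $R=3W$. Thus $x_i=1+\delta-\delta w_i$. Since $\ln(1/\nu)=O(n\ln n)$, a large enough $C$ ensures that

$$n^{1/p}\le1+\delta,\qquad n^3/p\le\tfrac14,\qquad p\ge2/\delta,\qquad e^{-(p-1)\delta/8}\le\nu .$$

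In particular, $x^*$ is interior to $X_p$. We check that the cut made at any $y\in\Pi$ is admissible.

The boundary point is $z/(1+\kappa)$, where $z=y+\kappa x^*$ and $\kappa>0$. Since $\delta\le y_i\le1+\delta$,

$$1+\kappa=\|z\|_p\le(1+\delta)(1+\delta+\kappa/4).$$

Hence $\kappa\le6\delta$. It follows that $|z_i-y_i|\le1/(4p)$ and $z_i>0$.

The cut is $\sum\lambda_ix_i\le h$, where $\lambda_i=z_i^{p-1}/\sum_lz_l^{p-1}$ and $h$ is the maximum of the left side on $X_p$. The ball $X_p$ lies between the cubes of radii $n^{-1/p}$ and $1$, so $1-\delta\le h\le1$. The cut therefore reads $\sum\lambda_iw_i\ge h'$ with $1\le h'\le2$.

If $w_i=0$ at $y$, then $z_i/\max_lz_l\ge1-1/(2p)$. By Bernoulli's inequality $\lambda_i\ge1/(2n)$, so $\mu\le\lambda_i/h'\le1$.

If $w_i\ge\frac12$ at $y$, then $z_1-z_i\ge\delta/4$ and $z_1\le2$. So $\lambda_i\le(1-\delta/8)^{p-1}\le\nu$.

Lemma 3 now applies. Finally, $f(y^k)\ge1+\delta/2$, while $f\le1$ on $X_p$. ∎

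The remaining two theorems show that the count of faces in Lemma 1 has the right order. In the first of them the starting polytope is a dilate of $X$.

**Theorem 3.** *For each $n\ge2$ there are a simplex $X\subset R^n$ with centroid $x^*=0$ and a linear function $f$ such that the method with deepest cuts, started from $\Omega_0=(1+1/n)X$, makes at least $2^{n-1}$ cuts. The first $2^{n-1}$ linear programs have unique solutions. No run on any $n$-dimensional simplex makes more than $2^{n+1}-2$ cuts.*

*Proof.* The upper bound is Lemma 1. For the lower bound, number the facets from $0$ and put

$$v_0=\frac1{n+1}(1,\dots,1),\qquad v_i=v_0-e_i\quad(1\le i\le n),$$

where the $e_i$ are the unit vectors. These vectors span $R^n$ and sum to zero, so $X$ is a simplex with centroid $0$.

Define $w_0,\dots,w_n$ by (2) with $\delta=1/n$. Then $\sum_{i=0}^n w_i=(n+1)^2$, and $\Omega_0$ is given by $w_0,\dots,w_n\ge0$. We use $w_0,\dots,w_{n-1}$ as coordinates. Put $B=n+1$, $K=9B$ and $f=\sum_{i=0}^{n-1}K^{-i}(v_i,x)$.

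For $\sigma\in\{0,1\}^{n-1}$, let $y(\sigma)$ be the point with $w_0=0$ and $w_j=(n+1)\sigma_j$ for $1\le j<n$. It has $w_n>0$, lies in $\Omega_0\setminus X$, and has active set $\{0\}\cup\{j:\sigma_j=0\}$. The vectors $a$ in (1) are $v_0-\sum_{\sigma_j=0}\lambda_je_j$, and the shortest has all these $\lambda_j$ equal to $1/(n+1)$. So the deepest cut at $y(\sigma)$ is

$$\lambda_0w_0+\frac1{n+1}\sum_{j:\,\sigma_j=0}w_j\ge1,\qquad0<\lambda_0\le1.\tag{6}$$

We claim that the method visits the points $y(\sigma)$ in lexicographic order. Suppose that the cuts for all $\tau<\sigma$ have been made. Each such $\tau$ has a position with $\tau_j=0$ and $\sigma_j=1$, so $y(\sigma)$ satisfies its cut.

The zero coordinates of $y(\sigma)$ are pinned by the inequalities $w_i\ge0$. If $\sigma_j=1$, then $w_j$ is pinned by the cut for the earlier word $\sigma_1\dots\sigma_{j-1}01\dots1$. By Lemma 2, $y(\sigma)$ is the unique solution of the next linear program. ∎

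We shall use the upper bound theorem $^{(3)}$ in the following form. For fixed $d\ge2$, a $d$-dimensional polytope with $m$ facets has $O(m^{\lfloor d/2\rfloor})$ faces, and a polar of a cyclic polytope with $m$ vertices has $\Theta(m^{\lfloor d/2\rfloor})$ vertices.

**Theorem 4.** *Fix $n\ge4$. Consider the largest number of cuts before termination, over all polytopes in $R^n$ with at most $m$ facets, all $f$, $x^*$, $\Omega_0$, and all choices of cuts (1). As $m\to\infty$, this number is $\Theta(m^{\lfloor n/2\rfloor})$. The lower bound is attained by initial segments of runs in which every linear program has a unique solution.*

*Proof.* The upper bound follows from Lemma 1.

For the lower bound, let $Q\subset R^{n-2}$ be a polytope with $0$ in its interior and with vertices $z_1,\dots,z_V$. Choose vectors $g_l$ with $(g_l,z_l)=1$ and

$$D_{ll'}:=1-(g_l,z_{l'})>0\qquad(l'\ne l).$$

Choose $0<\alpha\le1\le\alpha'$ so that all $D_{ll'}$ lie in $[\alpha,\alpha']$, and fix $0<\theta<\alpha/\alpha'$. For an integer $L\ge1$ and a small $\varepsilon>0$, let $P$ be the polygon

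$$|t|\le1,\qquad|s|\le2L+1,\qquad E_i(s,t):=\varepsilon^i(s+it)+t-1\le0\quad(1\le i\le2L).$$

Take $X=P\times Q$, with coordinates $(s,t,z)$, and let $x^*=0$ and $f=t$. We construct a run with at least $T=L(V+1)$ cuts.

We first place the points in the hyperplane $t=1$. Index them by pairs $(i,l)$ in lexicographic order, where $1\le i\le 2L$, with $1\le l\le V$ for odd $i$ and $l=1$ for even $i$. The point $(i,l)$ has

$$s=-i+\theta^{l-1},\qquad z=\begin{cases}(1+h)z_l,&i\text{ odd},\\0,&i\text{ even},\end{cases}\qquad\text{where }h=E_i(s,t).$$

Here $h=\varepsilon^i\theta^{l-1}$, while $E_{i'}\le0$ for $i'<i$ and $E_{i'}=O(\varepsilon^{i+1})$ for $i'>i$. So for small $\varepsilon$ the point has $\gamma=1+h$, and $E_i$ is the only constraint of $P$ in its active set. For odd $i$, the active set also contains the facets of $Q$ through $z_l$. Hence

$$\ell:=(1-\eta)E_i+\eta\big((g_l,z)-1\big)\le0$$

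is a possible cut, with any $\eta\in[0,1]$ for odd $i$ and with $\eta=0$ for even $i$.

At the last point with a given $i$, take $\eta=0$. At every other point, choose $\eta$ so that $\ell$ vanishes at the next point. This gives $\eta=\varepsilon^i(\kappa+o(1))$ as $\varepsilon\to0$, where $\kappa=\theta^l/D_{l,l+1}$. Renumber the points $y^0,\dots,y^{T-1}$ and the functions $\ell_0,\dots,\ell_{T-1}$. We claim that for small $\varepsilon$

$$\ell_k(y^j)>0\quad(j\le k),\qquad\ell_k(y^{k+1})=0,\qquad\ell_k(y^j)<0\quad(j>k+1).\tag{7}$$

If $\eta=0$, then $\ell$ has the sign of $s+i$, and (7) is immediate. Otherwise $i$ is odd and $l<V$. At each of our points, $\varepsilon^{-i}\ell$ then tends to

$$s+i-\kappa\big(1-(g_l,\hat z)\big),$$

where $\hat z\in\{0,z_1,\dots,z_V\}$ is the limit of $z$. The sign of this limit is as follows.

- Up to and including $(i,l)$ it is at least $\theta^{l-1}-\kappa\alpha'>0$.
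- At $(i,l')$ with $l'\ge l+2$ it is at most $\theta^{l+1}-\kappa\alpha<0$.
- At $(i+1,1)$ it equals $-\kappa$, and at all later points it is at most $-1$.

This proves (7). Fix such an $\varepsilon$.

Now raise each $y^j$ to a height $t_j$ close to $1$. For the points $(i,1)$ with $i>1$, determine $s$ from $E_{i-1}(s,t)=0$. For the other points leave $s$ unchanged. Recompute $h$, $z$ and $\eta$ by the same prescriptions.

The equalities in (7) are preserved, and everything depends continuously on the heights. So for all heights close enough to $1$, the cuts remain of the form (1) and (7) holds. Moreover, there is $A\ge1$, independent of these heights, such that the nonzero values in (7) have modulus in $[1/A,A]$ and $|\ell_k|\le A$ on $X$.

With $H=2A$ and a sufficiently small $\omega>0$, put

$$t_j=1+\omega\big(H^{2T}-H^{2j}\big),\qquad\Omega_0=\operatorname{conv}\big(X\cup\{y^0,\dots,y^{T-1}\}\big).$$

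Then $y^0$ is the unique maximizer of $t$ on $\Omega_0$. For $k\le T-2$ consider $G=t-\omega H^{2k+3}\ell_k$. By (7),

$$\frac{G(y^j)-G(y^{k+1})}{\omega H^{2k+2}}\le\begin{cases}1-H/A<0,&j\le k,\\1-H^2+AH<0,&j\ge k+2.\end{cases}$$

The second estimate also holds with any point of $X$ in place of $y^j$, because on $X$ the height is at most $1$, which is the value of the formula for $t_j$ at $j=T$. Thus $y^{k+1}$ is the unique maximizer of $G$ on $\Omega_0$.

By (7), $y^{k+1}\in\Omega_{k+1}$. On $\Omega_{k+1}$ we have $t\le G$, with equality at $y^{k+1}$. Hence $y^{k+1}$ is the unique maximizer of $f$ on $\Omega_{k+1}$, and the run visits all $T$ points.

Finally, take $Q$ polar to a cyclic polytope with $\lfloor m/2\rfloor$ vertices, and let $L=\lfloor m/4\rfloor-2$. Then $X$ has at most $m$ facets, and $T=L(V+1)$ has order $m\cdot m^{\lfloor n/2\rfloor-1}$. ∎

Let us compare these results with earlier work. The method is Kelley's method $^{(4)}$ applied to the constraint $\gamma\le1$; see Serrano, Schwarz and Gleixner $^{(5)}$. Theorems 1 and 2 therefore also bound Kelley's method from below, for the constraint $\|x\|_\infty\le1$ with averaged subgradients and for the constraint $\|x\|_p\le1$ with $p$ as in Theorem 2.

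The classical exponential examples for Kelley's method are due to Nemirovski and are presented in $^{(6,7)}$. They use a nonsmooth function with a curved part that takes many planes to approximate, and their subproblems have many minimizers. In Theorems 1 and 3, by contrast, $n+1$ planes can describe the set exactly, and the subproblems have unique solutions. Wolfe's minimum-norm method can take exponentially many steps on an input of linear size $^{(8)}$, but it discards points as it proceeds, whereas here every cut is kept. We know of no earlier superpolynomial lower bound for the supporting hyperplane method on polytopes with polynomially many facets.

The idea of making an algorithm count in binary under an objective with geometrically decreasing coefficients goes back to Klee and Minty $^{(9)}$. On $w_0=0$, the inequalities (6) are, up to scaling and complementation, the cover inequalities for lexicographically ordered $0/1$ vectors; see Laurent and Sassano $^{(10)}$. Theorem 4 is an analogue of the bounds of Amenta and Ziegler $^{(11)}$ for the simplex method. In the present setting, the fact that a ray from an interior point generically yields a facet is used by Conforti and Wolsey $^{(12)}$ and by Brandenberg and Stursberg $^{(13)}$. Our theorems measure what can be lost in the exceptional cases.

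For polytopes these cases are indeed exceptional. Fix $X$ and $\Omega_0$, and suppose that the linear programs return vertices. While only facet cuts have been made, $y^k$ belongs to a fixed finite set. For $y^k\notin X$, the segment $[x^*,y^k]$ meets a face $F$ of dimension at most $n-2$ only if $x^*$ lies in the affine hull of $F$ and $y^k$. So if $x^*$ avoids finitely many hyperplanes, all cuts are facet cuts, and there are at most $m$ of them. Theorem 2 shows that a small displacement of $x^*$ no longer helps once the cube is rounded to an $\ell_p$ ball.

Two limitations remain. In Theorem 4 the cuts are chosen unfavourably, and the size of $\Omega_0$ is not restricted. For the averaging rule on a simplex, Theorem 1 and Lemma 1 place the worst case between $2^{\lfloor n/2\rfloor}-1$ and $2^{n+1}-2$, and we have not determined its exact growth rate.

## REFERENCES

1. A. A. Kaplan, On finding the extremum of a linear function on a convex set, *Dokl. Akad. Nauk SSSR* (1968).
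2. A. F. Veinott, Jr., *Oper. Res.*, **15**, 147 (1967).
3. P. McMullen, *Mathematika*, **17**, 179 (1970).
4. J. E. Kelley, *J. Soc. Ind. Appl. Math.*, **8**, 703 (1960).
5. F. Serrano, R. Schwarz, A. Gleixner, arXiv:1905.08157 (2019).
6. Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004, §3.3.2.
7. J.-B. Hiriart-Urruty, C. Lemaréchal, *Convex Analysis and Minimization Algorithms II*, Springer, 1993, Ch. XV.
8. J. A. De Loera, J. Haddock, L. Rademacher, arXiv:1710.02608 (2017).
9. V. Klee, G. J. Minty, in *Inequalities III*, Academic Press, 1972, p. 159.
10. M. Laurent, A. Sassano, *Oper. Res. Lett.*, **11**, 105 (1992).
11. N. Amenta, G. M. Ziegler, *Contemp. Math.*, **223**, 57 (1999).
12. M. Conforti, L. A. Wolsey, *Math. Program.*, **178**, 361 (2019); CORE Discussion Paper 2016/21.
13. R. Brandenberg, P. Stursberg, arXiv:1906.05583 (2019).
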